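# The Memory Cost of Online Stochastic Generalized Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed for online stochastic generalized assignment when no item takes more than a $1/k$ fraction of a bin and $k$ is large. Alaei, Hajiaghayi and Liaghat reduce the loss from about $\sqrt{\ln k/k}$ to $1/\sqrt k$ by adapting to the exact load of every bin. We consider algorithms that know the distributions and the arrival order, and are told which bins are full, but must keep everything else about the past in $B$ bits. If $k$ and the number $m$ of bins tend to infinity with $m\le k^{\ln k}$, the optimal loss is
$$\Big(\max\Big\{0,\;1-\frac{2B}{m\log_2k}\Big\}+o(1)\Big)\sqrt{\frac{\ln k}{k}}.$$
The lower bound holds against the offline optimum, even if all sizes are 0 or 1 and are known on arrival.

For a single bin, we also find the optimal loss up to a constant factor for every number of memory states. A loss of $7/\sqrt k$ takes $\Theta(\sqrt k\log k)$ states for general sizes, but only $\Theta(\sqrt k)$ states for sizes in $\{0,1\}$.

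## 1 Introduction

In the online stochastic generalized assignment problem (GAP), items drawn from known distributions arrive one at a time. Each must be placed in one of $m$ capacitated bins or discarded. An algorithm has *loss* $\epsilon$ if its expected value is at least a $1-\epsilon$ fraction of the offline optimum.

Suppose that no item takes more than a $1/k$ fraction of a bin. Rounding a scaled-down LP solution then has loss $O(\sqrt{\log k/k})$ and needs no record of the past. Alaei, Hajiaghayi and Liaghat [2] remove the logarithm and obtain loss $1/\sqrt k$. Their algorithm compares the exact load of a bin with a threshold before every placement. We ask how much of this information is needed.

**Definition 1 (Bounded-Memory Algorithm).** *An algorithm with $S$ states, or $B=\log_2S$ bits, has a register that takes $S$ values. It may freely read the description of the instance, the index of the current item, a read-only random tape, and the list of full bins. Anything else it knows about earlier items and decisions must be in the register. Its computation while handling an item is unrestricted.*

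Consider one bin and $2k$ unit items, each present with probability $1/2$. The demand fluctuates by about $\sqrt k$, which suggests that $\frac12\log_2k$ bits are needed. There are three reasons to doubt this guess. Randomized approximate counters are exponentially smaller than exact ones. The algorithm can steer the load by discarding items, so it need not track the demand. Finally, many bins could share one sketch. We show that none of these ideas changes the leading term.

For one bin and unit sizes, Hajiaghayi, Kleinberg and Sandholm [15] obtain loss $O(\sqrt{\log k/k})$ with a static threshold, and show that every algorithm loses $\Omega(1/\sqrt k)$. Static thresholds cannot improve on the former rate [14,18]; see also [10]. The latter rate is attained by Alaei's magician [1], whose exact guarantee against the LP was found by Jiang, Ma and Zhang [17], and by a simpler rule of Dinev and Weinberg [12]. These algorithms use the exact load. Barak and Talgam-Cohen [4] limit how often a stochastic knapsack policy may adapt, which is a different restriction. Memory trade-offs are known for balls into bins [3,5], but we know of none for GAP or for multi-unit prophet inequalities.

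The closest lower bounds concern the coin problem. Braverman, Garg and Woodruff [6] show that computing the majority of $n$ random bits in a stream takes $\Omega(\log n)$ bits, and they prove a direct sum theorem. Braverman, Garg and Zamir [7] determine the bias at which detecting a biased coin starts to require that much space. These results do not apply directly, since an assignment algorithm outputs no estimate and controls the quantity being counted. We also need the exact constants in both the memory and the loss.

### 1.1 Our Contribution

Throughout the paper,
$$\lambda=\sqrt{\frac{\ln k}{k}},\qquad b=\log_2\frac1\lambda=\frac12\log_2\frac{k}{\ln k}.$$
Our main result says that memory is useful in units of $b$ bits, and that each unit protects one bin. It is proved in Theorems 2 and 3.

**Theorem.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following hold for all large $k$ and all integers $0\le d\le m$.*

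1. *With $d(b+C)$ bits, loss $(1-\frac dm+\delta)\lambda$ is achievable.*
2. *If $m\le k^{\ln k}$, there is an instance on which every algorithm with fewer than $(d+1)b-Cm$ bits has loss at least $(1-\frac dm-\delta)\lambda$.*

Thus it is asymptotically optimal to give separate counters to some bins and no memory to the others.

**Corollary.** *Let $k\to\infty$ and $m\le k^{\ln k}$. Loss $o(\lambda)$, and in particular the guarantee of [2], requires $(\frac12-o(1))\,m\log_2k$ bits. If also $m\to\infty$, the optimal loss with $B$ bits is $(\max\{0,1-\frac{2B}{m\log_2k}\}+o(1))\lambda$.*

*Proof.* For the first claim, use part 2 with $d=\lceil(1-2\delta)m\rceil-1$. For the second, use part 1 with $d=\min\{m,\lfloor B/(b+C)\rfloor\}$ and, unless the bound is trivial, part 2 with $d=\lfloor(B+Cm)/b\rfloor$. In both cases let $\delta\to0$. ∎

For one bin we resolve the transition between the two rates (Theorem 4).

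**Theorem.** *With one bin and $S$ states, the optimal loss is*
$$\Theta\Big(\min\Big\{\lambda,\ \frac1{\sqrt k}+\Big(\frac{\ln k}{kS}\Big)^{1/3}\Big\}\Big).$$
*If all sizes are 0 or 1, it is $\Theta(\min\{\lambda,\ \frac1{\sqrt k}+\frac1S\})$.*

So the step from the 0/1 sizes of [1] to the arbitrary sizes of [2] preserves the order of the loss, but multiplies the required number of states by $\Theta(\log k)$.

The lower bounds have two steps. First, we attach to each memory state a forecast of the future load of each bin, computed under a slightly perturbed input distribution. If the loss is small, this forecast must fall when demand arrives, so as to offset it. Second, we represent the states as regions of a cube. A volume argument shows that, with few states, the vector of forecasts can respond to demand in only $d$ directions.

Some ingredients have earlier sources. The forecasts are a discrete relative of the recursive multiple-priors values of Chen and Epstein [11]. Cutting regions at quantiles resembles Horstein's feedback scheme [16]. The pairwise-distance potential in Section 7 follows the idea of the weight lemma of Braverman, Rao, Raz and Yehudayoff [8]. Our algorithms use the reduction of [2] and the time-reversal argument of [12].

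## 2 Preliminaries

**Model.** We use the model of [2]. Bin $j\in[m]$ has an integer capacity $c_j\ge k$. Item $i$ has type $t$ with probability $p_{it}$, and its type is seen on arrival. In bin $j$ it has value $v_{itj}\ge0$ and a random size in $[0,1]$ with mean $\tilde s_{itj}$. The size is seen after placement. Different items are independent, and their order is part of the instance. A bin with less than one unit of capacity left is *full* and refuses all items.

**Benchmark.** The offline optimum $OPT$ knows all types in advance, but learns a random size only after placement. By [2, Theorem 1], it is at most the value of the linear program
$$\max\sum_{i,t,j}v_{itj}x_{itj}\quad\text{subject to}\quad\sum_{i,t}\tilde s_{itj}x_{itj}\le c_j,\quad\sum_jx_{itj}\le p_{it},\quad x\ge0.\tag{LP}$$
In our hard instances the type determines the size, so $OPT$ is the usual optimum in hindsight. The *optimal loss* for a given amount of memory is the supremum over instances of the infimum over algorithms.

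**Tools.** We use three published results. Both martingales below start at 0.

- (Freedman [13].) If the increments of a martingale are at most $M$ and their conditional variances always sum to at most $\sigma^2$, then its final value exceeds $x>0$ with probability at most $\exp(-x^2/(2\sigma^2+2Mx/3))$.
- (Burkholder [9].) A martingale with increments $d_i$ satisfies $\Pr[(\sum_id_i^2)^{1/2}>y]\le3\,\mathbf E|\sum_id_i|/y$.
- ([15].) For one bin and unit sizes, the optimal loss is $\Omega(1/\sqrt k)$ even with unlimited memory.

We always assume that $k$ is large. The threshold depends only on the constant $\delta$ or $\alpha$ in use.

## 3 The Forgetful Magician's Problem

We start with a bounded-memory version of the generalized magician's problem of [2].

**Definition 2 (The Forgetful Magician's Problem).** *A magician with $S$ states has $c\ge k$ units of mana and is shown a sequence of boxes. Opening box $i$ requires one unit of mana to be available. It consumes an amount $X_i\in[0,1]$, which he sees afterwards. The $X_i$ are independent, have known distributions, and satisfy $\sum_i\mathbf E X_i\le c$. His loss is the maximum over $i$ of the probability that box $i$ stays closed.*

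**Definition 3 (Leaky Magician).** *The parameters are integers $w,D\ge1$ and a probability $\rho$. The register starts at $Z_0=0$. For box $i$, draw a bit $\chi_i$ that equals 1 with probability $1-\rho$, and let $Y_i=\mathbf 1[Z_{i-1}\le w]$. Try to open the box if $\chi_iY_i=1$. Let $X_i'=\chi_iX_i$ and $\mu_i=\mathbf EX_i'$, and set*
$$Z_i=\max\{0,\ Z_{i-1}+Y_i\hat X_i-\hat\mu_i\}.$$
*Here $\hat X_i$ and $\hat\mu_i$ are independent unbiased roundings of $X_i'$ and $\mu_i$ to adjacent multiples of $1/D$.*

The register stays in $[0,w+1]$, so it has $(w+1)D+1$ states.

**Theorem 1.** *Let $k^{-1/2}\le\eta\le\lambda$. There are magicians with*

1. *one state and loss at most $\lambda+2/\sqrt k$;*
2. *at most $3\lambda^2/\eta^3$ states and loss at most $7\eta$;*
3. *at most $2/\eta$ states and loss at most $5\eta$, provided all $X_i\in\{0,1\}$.*

*Proof.* We analyze a run with unlimited mana. It agrees with the real run if its total consumption $W$ is at most $c-1$. In parts 1 and 2 we may assume $c=k$, by multiplying all $X_i$ by $k/c$.

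*Part 1.* Skip each box independently with probability $\rho=\lambda+1/k$. The mean and variance of $W$ are at most $(1-\rho)k$. Freedman's inequality gives $\Pr[W>k-1]\le e^{-\lambda^2k/2}=k^{-1/2}$.

*Part 2.* Use the leaky magician with
$$w=\lceil1/\eta\rceil,\qquad D=\lceil\lambda^2/\eta^2\rceil,\qquad x=2\lambda k/\sqrt D,\qquad\rho=(w+2+x)/k\le4\eta.$$
It has at most $3\lambda^2/\eta^3$ states.

Suppose that $Z_i>w$, and let $l_0$ be the last index before $i$ with $Z_{l_0}=0$. For $l_0\le l\le i$,
$$\sum_{s=l+1}^i(\hat X_s-\hat\mu_s)\ \ge\ Z_i-Z_l.$$
The right side always exceeds $-1$, and it exceeds $w$ when $l=l_0$. As $l$ decreases from $i$, the left side is a martingale with steps in $[-1,1]$. By optional stopping, it exceeds $w$ before reaching $(-\infty,-1]$ with probability at most $2/(w+2)$. Hence $\Pr[Y_i=0]\le2\eta$ for every $i$.

The update rule gives $\sum_iY_i\hat X_i\le w+1+\sum_i\hat\mu_i$. Therefore
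$$W\le w+1+(1-\rho)k+N,\qquad N=\sum_i\big(Y_i(X_i'-\hat X_i)+(\hat\mu_i-\mu_i)\big).$$
Rounding a number $y$ has variance at most $y/D$. Counting two steps per box, $N$ is a martingale with steps at most $1/D$ and total conditional variance at most $2k/D$. Thus
$$\Pr[W>k-1]\le\Pr[N>x]\le e^{-x^2D/(5k)}\le\eta.$$
The loss is at most $4\eta+2\eta+\eta$.

*Part 3.* Keep $w$, and take $D=1$ and $\rho=(w+2)/c\le2\eta$. Replace $\hat\mu_i$ by $\lfloor\sum_{s\le i}\mu_s\rfloor-\lfloor\sum_{s<i}\mu_s\rfloor$. Then $W\le w+1+(1-\rho)c=c-1$ always.

The backward sums above are within 1 of the martingale $\sum_{s=l+1}^i(X_s'-\mu_s)$. If $Z_i>w$, this martingale exceeds $w-1$ before reaching $(-\infty,-2]$. That event has probability at most $3/(w+2)\le3\eta$. ∎

Only part 3 uses the arrival order.

## 4 The Online Algorithm

We place these magicians in the reduction of [2].

**Definition 4 (Bounded-Memory GAP Algorithm).**

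1. *Solve (LP), and give each bin $j$ a magician with $c_j$ units of mana.*
2. *When item $i$ arrives with type $t$, route it to at most one bin, choosing $j$ with probability $x_{itj}/p_{it}$.*
3. *Show every magician $j$ a box whose consumption $X_{ij}$ is the size of the item if it is routed to $j$, and 0 otherwise. The magician is given only the unconditional distribution of $X_{ij}$.*
4. *Place the item if the magician of the chosen bin opens his box.*

**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that, for large $k$ and $0\le d\le m$, loss $(1-d/m+\delta)\lambda$ is achievable with $d(b+C)$ bits. Loss $7/\sqrt k$ is achievable with $m\log_2(3\sqrt k\ln k)$ bits.*

*Proof.* The LP constraints give $\sum_i\mathbf EX_{ij}\le c_j$. Whether box $i$ is opened is independent of the type and routing of item $i$. So a magician with loss $\epsilon_j$ collects at least a $1-\epsilon_j$ fraction of the LP value of his bin.

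For the $d$ bins of largest LP value, use Theorem 1(2) with $\eta=\delta\lambda/14$. Each needs $O(\delta^{-3}/\lambda)$ states. For the other bins, which hold at most a $1-d/m$ fraction of the LP value, use Theorem 1(1). The loss is at most $\delta\lambda/2+(1-d/m)(\lambda+2/\sqrt k)$, which proves the first claim. For the second, use $\eta=k^{-1/2}$ in every bin. ∎

## 5 The Hard Instances

All our lower bounds use instances of the following form. Let
$$u=\lceil3\sqrt k\ln k\rceil,\qquad k'=k-u,\qquad\beta=\frac{\sqrt k}{\ln^2k},\qquad\Lambda=k'+\beta u=(1+o(1))k.$$

**Definition 5 (Two-Phase Instance).** *There are $m\le k^{\ln k}$ bins of capacity $k$. Every item belongs to one bin, and has size and value 0 in the others. Sizes are visible on arrival.*

*(I) The first phase has $n$ identically distributed rounds. Each item has value equal to its size. The items of bin $j$ in round $t$ have total size $X_{tj}$, with mean $k'/n$.*

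*(II) In the second phase, every bin receives $u$ items of size 1 and value $\beta$.*

Fix an algorithm with $S$ states and loss $\epsilon\le\lambda$ on such an instance. By fixing its tape, we may assume that it is deterministic.

Its *free run* is its run on the first phase when capacities are ignored and no bin is reported full. All notation from now on refers to the free run. Let $V_t$ be the register after round $t$. It is a function of $V_{t-1}$ and the items of round $t$. Let $R_{tj}$ be the part of $X_{tj}$ that is not placed in bin $j$, and put
$$T_j=\sum_tX_{tj},\qquad W_j=\sum_t(X_{tj}-R_{tj}),\qquad R_j=\sum_t\mathbf ER_{tj},\qquad\pi_j=\Pr[W_j>k'+\sqrt k].$$

**Lemma 1.** $\displaystyle\frac1m\sum_j\Big(R_j+\frac{k}{\ln^2k}\,\pi_j\Big)\le\epsilon\Lambda+3\sqrt k.$

*Proof.* Offline, bin $j$ can take all its second-phase items together with first-phase items of total size at least $\min\{T_j,k'-1\}$. Since $\operatorname{Var}T_j\le k$, we get $OPT\ge m(\Lambda-2\sqrt k)$.

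By Freedman's inequality, some $T_j$ exceeds $k-1$ with probability at most $me^{-4\ln^2k}\le e^{-3\ln^2k}$. The algorithm never earns more than $mk\beta$, so this event contributes at most $m$ to its expected value.

Outside this event, the real and free runs agree in the first phase. Bin $j$ then earns at most
$$W_j+\beta\min\{u,k-W_j\}\ \le\ W_j+\beta u-\beta\sqrt k\,\mathbf 1[W_j>k'+\sqrt k].$$
The right side is always nonnegative, and its mean is $\Lambda-R_j-\beta\sqrt k\,\pi_j$. Comparing with $(1-\epsilon)OPT$ proves the lemma. ∎

This is the only place where the bound on $m$ is used.

Next we attach a number to every state and bin. Fix a constant $\alpha\in(0,1/8]$. In round $t$, write $\mathbf E_v$ for expectation over the items of that round when it starts in state $v$.

**Definition 6 (Forecasts).** *Set $h_{n,j}=0$ and proceed backwards. Given $h_{t,j}$ and a state $v$, let*
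$$F=X_{tj}-k'/n+h_{t,j}(V_t).$$
*Choose a function $g$ of all the items of round $t$, called the tilt, such that*
$$\mathbf E_vg=0,\qquad|g|\le\alpha,\qquad\mathbf E_vg^2\le(1-4\alpha)\frac{\ln k}{n},\qquad G_{t,j}(v):=\mathbf E_v[gF]\ge0.$$
*The tilt may depend on $t$, $j$ and $v$. Set $h_{t-1,j}(v)=\mathbf E_v[(1+g)(F-R_{tj})]$.*

We choose the tilts later. Write $\bar h_{t,j}(v)=\mathbf E_vh_{t,j}(V_t)$, and define the *gain* and the *drift* of bin $j$ by
$$\Gamma_j=\sum_t\mathbf E\,G_{t,j}(V_{t-1}),\qquad\Delta_j=\sum_t\mathbf E\,\big|h_{t-1,j}(V_{t-1})-\bar h_{t,j}(V_{t-1})\big|.$$

**Lemma 2 (Forecast).** *Let $K=(1+2\alpha)\epsilon k+7\sqrt k$. For every choice of tilts,*
$$\sum_j\Gamma_j\le mK\qquad\text{and}\qquad\sum_j\Delta_j\le2mK.$$

*Proof.* By Definition 6,
$$h_{t-1,j}(v)-\bar h_{t,j}(v)=G_{t,j}(v)-\mathbf E_v[(1+g)R_{tj}].$$
Taking expectations and summing over $t$ gives
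$$\Gamma_j\le h_{0,j}+(1+\alpha)R_j,\qquad\Delta_j\le\Gamma_j+(1+\alpha)R_j,$$
where $h_{0,j}$ is evaluated at the initial state. By Lemma 1, it remains to show that $\sum_jh_{0,j}\le3m\sqrt k$.

Fix $j$. Let $Q$ be the input distribution with density $L=\prod_t(1+g_t)$, where $g_t$ is the tilt for bin $j$ at state $V_{t-1}$. Then $h_{0,j}=\mathbf E_Q[W_j-k']$.

We have $\operatorname{Var}X_{tj}\le k/n$. Under $Q$, the conditional mean of $X_{tj}-k'/n$ is therefore at most $\lambda k/n$ in absolute value, by Cauchy–Schwarz. Its conditional variance is at most $2k/n$. Hence $\mathbf E_Q[T_j-k']\le\lambda k$ and $\mathbf E_Q(T_j-k')^2\le(2\lambda k)^2$. Since $W_j\le T_j$,
$$h_{0,j}\le\lambda k\qquad\text{and}\qquad h_{0,j}\le\sqrt k+2\lambda k\cdot Q[W_j>k'+\sqrt k]^{1/2}.\tag{1}$$

Call bin $j$ *safe* if $\pi_j\le k^{-(1-\alpha)/2}$. For $|g|\le\alpha$, Taylor's theorem gives
$$(1+g)^{1+\alpha}\le1+(1+\alpha)g+\frac{\alpha(1+\alpha)}{2(1-\alpha)}g^2.$$
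Applying this round by round,
$$\ln\mathbf EL^{1+\alpha}\le\frac{\alpha(1+\alpha)(1-4\alpha)}{2(1-\alpha)}\ln k.$$
For a safe bin, Hölder's inequality now yields
$$\ln Q[W_j>k'+\sqrt k]\le\frac{\alpha\ln k}{2}\Big(\frac{1-4\alpha}{1-\alpha}-\frac{1-\alpha}{1+\alpha}\Big)\le-\frac{\alpha^2}{2}\ln k.$$
So $h_{0,j}\le2\sqrt k$ for safe bins, by (1).

By Lemma 1, the average of the $\pi_j$ is at most $2\lambda\ln^2k$. The fraction of unsafe bins is thus at most $2k^{-\alpha/2}\ln^{5/2}k$. By the first bound in (1), they contribute at most $m\sqrt k$ in total. ∎

## 6 Analysis of Many Bins

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For large $k$ and $m\le k^{\ln k}$, there is an instance with visible sizes in $\{0,1\}$ on which, for every $0\le d\le m$, any algorithm with fewer than $(d+1)b-Cm$ bits has loss at least $(1-d/m-\delta)\lambda$.*

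Let $\alpha=1/\lceil13/\delta\rceil$ and $C=\log_2(32e^2/\alpha^3)$. Use the two-phase instance with $n=k'/\alpha$ rounds. In each round, bin $i$ receives one item, whose size $x_i$ is 1 with probability $\alpha$ and 0 otherwise. We may assume that the loss $\epsilon$ is at most $\lambda$.

Write $h_t=(h_{t,1},\dots,h_{t,m})$. Revealing the bits of round $t$ one at a time gives
$$h_t(V_t)-\bar h_t(V_{t-1})=\sum_{i=1}^m(x_i-\alpha)\,a_i,\tag{2}$$
where $a_i\in\mathbb R^m$ is determined by $t$, $V_{t-1}$ and $x_1,\dots,x_{i-1}$. Let $A$ be the matrix with columns $a_i$, and let $r_j$ be row $j$ of $I+A$. For bin $j$, the variable $F$ of Definition 6 satisfies
$$F-\mathbf E_vF=\sum_ir_{ji}(x_i-\alpha).$$
Thus $r_j$ describes the fluctuation that the forecast of bin $j$ does not cancel.

The proof has two parts. The first chooses tilts whose gain is large unless the rows $r_j$ are short. The second shows that $A$ is usually close to a matrix of rank at most $d$, so that not all rows can be short.

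**Part 1.** Let $\sigma^2=\alpha(1-\alpha)$ and $\kappa^2=(1-4\alpha)\ln k/n$. Fix $t$, $j$ and $v$. Define $\theta_1,\dots,\theta_m$ successively, giving $\theta_i$ the sign of $r_{ji}$ and setting
$$\theta_i^2=\min\Big\{r_{ji}^2,\ 1-\sum_{l<i}\theta_l^2\Big\}.$$
Then $\theta_i$ depends only on earlier bits, $\theta_ir_{ji}\ge\theta_i^2$, and $\sum_i\theta_i^2=\min\{1,\|r_j\|^2\}$.

Consider the martingale $M_i=\sum_{l\le i}\theta_l(x_l-\alpha)/\sigma$. Let $\tau$ be the first index with $|M_\tau|\ge1/\alpha$, or $m$ if there is none. Choose the tilt $g=\kappa M_\tau$.

We have $\mathbf E_vM_\tau=0$ and $\mathbf E_vM_\tau^2\le1$, so $\Pr[\tau<m]\le\alpha^2$. Also $|g|\le\kappa(1/\alpha+1/\sigma)\le\alpha$ for large $k$. By orthogonality of martingale increments,
$$G_{t,j}(v)=\kappa\sigma\,\mathbf E_v\sum_{i\le\tau}\theta_ir_{ji}\ \ge\ \kappa\sigma\big(\mathbf E_v\min\{1,\|r_j\|^2\}-\alpha^2\big).\tag{3}$$
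The middle expression is nonnegative, so $g$ is a valid tilt. It depends on the forecasts only through $h_{t,j}$, so the backward construction is well defined.

**Part 2.** We describe the distribution of the register geometrically.

**Definition 7 (Cube Cutting Process).** *Initially the cube $[-\frac12,\frac12]^m$ is one region, labelled $V_0$. In round $t$ the following happens.*

*(I) For $i=1,\dots,m$, every region with label $(v,x_1,\dots,x_{i-1})$ is cut by a hyperplane $\langle a_i,z\rangle=\gamma_i$. The number $\gamma_i$ is chosen so that the side $\langle a_i,z\rangle>\gamma_i$ has an $\alpha$ fraction of the region's volume. That side gets $x_i=1$ and the other gets $x_i=0$. If $a_i=0$, take $\gamma_i=0$ and split the region in these proportions arbitrarily.*

*(II) Regions whose labels lead to the same state $V_t$ are merged and labelled with that state.*

By induction, the volume of every region equals the probability of its label in the free run. Since we only add up quantities that concern one round each, this is the only agreement between the two processes that we need.

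**Lemma 3 (Thinness).** *Let $e_t(z)=\sum_i|\langle a_i,z\rangle-\gamma_i|$, where $a_i,\gamma_i$ describe the cuts applied to the point $z$ in round $t$. Then $\frac1n\sum_t\int e_t(z)\,dz\le2m\lambda$.*

*Proof.* Let $V_t(z)$ be the label of $z$ after round $t$, and let $\Phi_t=\int\langle h_t(V_t(z)),z\rangle\,dz$. Then $\Phi_0=0$ because the cube is centered, and $\Phi_n=0$ because $h_n=0$.

Expand $\Phi_t-\Phi_{t-1}$ using (2). Since $\|z\|_\infty\le\frac12$, the terms $\bar h_t-h_{t-1}$ contribute at most $\frac12\sum_j\Delta_j\le mK$ in absolute value over all rounds. Hence
$$\sum_t\sum_i\int(x_i-\alpha)\langle a_i,z\rangle\,dz\le mK.$$
On each region being cut, $(x_i-\alpha)\gamma_i$ integrates to 0. Moreover, at every point,
$$(x_i-\alpha)(\langle a_i,z\rangle-\gamma_i)\ge\alpha\,|\langle a_i,z\rangle-\gamma_i|.$$
The average in the lemma is therefore at most $mK/(\alpha n)=mK/k'\le2m\lambda$. ∎

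A complete label $\omega=(v,x_1,\dots,x_m)$ of round $t$ determines $A$ and all the $\gamma_i$. Call it *typical* if its region has volume at least $\alpha/(S2^m)$ and the average of $e_t$ on that region is at most $2m\lambda/\alpha$. There are at most $S2^m$ complete labels per round. By Lemma 3 and Markov's inequality, the label of a uniformly random round is typical with probability at least $1-2\alpha$.

**Lemma 4 (Rank).** *If $\log_2S<(d+1)b-Cm$, then every typical label satisfies*
$$\sum_j\min\{1,\|r_j\|^2\}\ge m-d-2\alpha m.$$

*Proof.* At least half of the label's region lies in
$$P=\Big\{z\in[-\tfrac12,\tfrac12]^m:\ \sum_i|\langle a_i,z\rangle-\gamma_i|\le4m\lambda/\alpha\Big\}.$$
Thus $\operatorname{vol}P\ge\alpha/(S2^{m+1})$.

Scan $a_1,\dots,a_m$, and select a vector if its distance from the span of those already selected exceeds $\alpha$. Suppose that $s$ vectors are selected, and let $E$ be their span. We bound the projections of $P$ onto $E$ and $E^\perp$.

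Inner products with the selected vectors define a linear map $E\to\mathbb R^s$ whose determinant has absolute value at least $\alpha^s$. It sends the projection of $P$ onto $E$ into an $\ell_1$-ball of radius $4m\lambda/\alpha$. That projection therefore has volume at most
$$\frac{(8m\lambda/\alpha)^s}{s!\,\alpha^s}\le\Big(\frac{8\lambda}{\alpha^2}\Big)^se^m.$$
The projection onto $E^\perp$ lies in the Euclidean ball of radius $\sqrt m/2$. Its volume is at most $\int_{E^\perp}e^{\pi(m/4-\|y\|^2)}dy\le e^m$. Consequently
$$\frac{\alpha}{S2^{m+1}}\le\Big(\frac{8\lambda}{\alpha^2}\Big)^se^{2m}.$$
This gives $sb\le\log_2S+Cm$, so $s\le d$.

Project the columns of $A$ onto $E$ to obtain $A'$. Then $A'$ has rank at most $d$, and $\|A-A'\|_F\le\alpha\sqrt m$. In particular, the lengths of the rows of $A-A'$ sum to at most $\alpha m$.

Let $\Pi$ be the orthogonal projection onto the kernel of $A'$, and let $\mathbf e_j$ be the $j$th unit vector. Row $j$ of $I+A'$ projects to $\Pi\mathbf e_j$, so its length is at least $\|\Pi\mathbf e_j\|$. We have $\|\Pi\mathbf e_j\|\le1$ and $\sum_j\|\Pi\mathbf e_j\|^2\ge m-d$. The lemma follows because $y\mapsto\min\{1,\|y\|^2\}$ is 2-Lipschitz. ∎

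*Proof of Theorem 3.* We may assume $1-d/m>13\alpha$. For large $k$,
$$n\kappa\sigma=\sqrt{(1-4\alpha)(1-\alpha)k'\ln k}\ge(1-5\alpha)\lambda k.$$
By (3) and Lemma 4,
$$\frac1m\sum_j\Gamma_j\ge n\kappa\sigma\Big(1-\frac dm-4\alpha-\alpha^2\Big)\ge\Big(1-\frac dm-10\alpha\Big)\lambda k.$$
By Lemma 2, the left side is at most $K\le\epsilon k+3\alpha\lambda k$. Hence $\epsilon\ge(1-d/m-13\alpha)\lambda$. ∎

## 7 Analysis of a Single Bin

**Theorem 4.** *For one bin, large $k$ and every $S\ge1$, the optimal loss with $S$ states is $\Theta(\min\{\lambda,\ k^{-1/2}+(\lambda^2/S)^{1/3}\})$. For sizes in $\{0,1\}$ it is $\Theta(\min\{\lambda,\ k^{-1/2}+1/S\})$. The implied constants are absolute.*

The upper bounds follow from Theorem 1 and Definition 4. For the lower bounds we measure the spread of the forecast by comparing two independent runs.

**Lemma 5 (Spread).** *Let $V_0,\dots,V_n$ be a finite Markov chain with a fixed start, and let $V'$ be an independent copy. For real functions $h_t$, define $\bar h_t$ and the drift $\Delta$ as in Section 5, and put*
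$$\psi_t(v,v')=\mathbf E\big[\,|h_t(V_t)-h_t(V_t')|\ \big|\ V_{t-1}=v,\ V'_{t-1}=v'\big]-|\bar h_t(v)-\bar h_t(v')|.$$
*Then $\psi_t\ge0$ and*
$$\sum_t\mathbf E\,\psi_t(V_{t-1},V'_{t-1})\le\mathbf E|h_n(V_n)-h_n(V_n')|+2\Delta.$$
*If the step from $v$ has the form $h_t(V_t)=\bar h_t(v)+a(x-\frac12)$ for a fair bit $x$, then $\psi_t(v,v)=|a|/2$.*

*Proof.* Nonnegativity is Jensen's inequality. Replacing $\bar h_t$ by $h_{t-1}$ changes the sum by at most $2\Delta$, and the new sum telescopes. For the last claim, the two bits differ with probability $1/2$. ∎

Let $\epsilon_0$ be the optimal loss, and let $\epsilon=2\max\{\epsilon_0,k^{-1/2}\}$. By [15], $\epsilon=O(\epsilon_0)$. If $\epsilon>10^{-7}\lambda$, we are done. Otherwise it suffices to show that loss $\epsilon$ forces $S=\Omega(1/\epsilon)$ for 0/1 sizes, and $S=\Omega(\lambda^2/\epsilon^3)$ for general sizes.

Both cases use a two-phase instance with $k/2\le n\le2k$. Take $\alpha=1/8$, $\kappa^2=\ln k/(2n)$, and the tilt
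$$g=\tfrac\kappa2(\xi-\mathbf E_v\xi),\qquad\xi=\operatorname{sign}(F-\mathbf E_vF).$$
Let $f_t(v)=\mathbf E_v|F-\mathbf E_vF|$. Then $|g|\le\kappa$ and $G_t(v)=\frac\kappa2f_t(v)\ge\frac\lambda4f_t(v)$. Since $K\le9\epsilon k$, Lemmas 2 and 5 give
$$\frac1n\sum_t\mathbf Ef_t(V_{t-1})\le\frac{72\epsilon}{\lambda},\qquad\frac1n\sum_t\mathbf E\psi_t(V_{t-1},V'_{t-1})\le72\epsilon.\tag{4}$$

**Case 1: sizes in $\{0,1\}$.** Let $n=2k'$, and let each round have one item whose size is a fair bit $x$. Writing $h_t(V_t)=\bar h_t(v)+a(x-\frac12)$, we have $f_t(v)=|1+a|/2$.

Let $p_t$ be the probability that $f_t(V_{t-1})\le1/4$. By (4), the average of the $p_t$ is at least $1/2$. At such a state $|a|\ge1/2$, so $\psi_t(v,v)\ge1/4$. The two runs occupy the same such state with probability at least $p_t^2/S$. By convexity and (4), $1/(16S)\le72\epsilon$, as required.

**Case 2: general sizes.** Let $n=k'$, $D=\lfloor(10^{-6}\lambda/\epsilon)^2\rfloor\ge100$ and $\ell=1/\sqrt D$. A round starts with one large item, whose size $U$ is uniform on $\{(l-\frac12)/D:l\in[D]\}$. It continues with $D$ small items of sizes $x_i/D$, where the $x_i$ are fair bits. We show that the small items force the forecasts to lie densely, while the large items force them to spread.

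Fix a round $t$. Let $y_i$ be the register after the large item and $i$ small items. Let $H_i(y)$ be the expectation of $h_t(V_t)$ when the round is continued from $y_i=y$. Write $H_i(y_i)-H_{i-1}(y_{i-1})=a_i(x_i-\frac12)$, where $a_i$ depends on $y_{i-1}$. Then $F-\mathbf E_vF=M'+M''$, with
$$M'=U-\tfrac12+H_0(y_0)-\bar h_t(v),\qquad M''=\sum_{i=1}^D\Big(a_i+\frac1D\Big)\Big(x_i-\frac12\Big).$$
The term $M'$ is the conditional mean of $F-\mathbf E_vF$ given $U$. So $\mathbf E_v|M'|\le f_t(v)$ and $\mathbf E_v|M''|\le2f_t(v)$.

Call a state $y_0$ *fine* if $\mathbf E[\,|M''|\mid y_0]\le\ell/200$. Call a starting state $v$ *accurate* if $f_t(v)\le\ell/1600$.

*Step 1. If $y_0$ is fine, at least $D^{3/2}/32$ pairs $(i,y)$ with $0\le i<D$ satisfy $|H_i(y)-H_0(y_0)|\le8\ell$.*

Condition on $y_0$. Since $H_D(y_D)-H_0(y_0)=M''-\frac1D\sum_i(x_i-\frac12)$, its expected absolute value is at most $\ell$. By Jensen's and Markov's inequalities, for every $i$,
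$$\Pr[\,|H_i(y_i)-H_0(y_0)|>8\ell\,]\le1/8.$$
Burkholder's inequality, applied to $M''$ with $y=\ell/8$, shows that $\sum_i(a_i+1/D)^2\le1/(16D)$ with probability at least $7/8$. In that event at most $D/4$ indices have $|a_i|<1/(2D)$. The expected number of such indices is therefore at most $3D/8$.

Let $\mathcal N$ be the set of pairs $(i,y)$ with $|H_i(y)-H_0(y_0)|\le8\ell$ and $|a_{i+1}(y)|\ge1/(2D)$. Let $p_{i,y}=\Pr[y_i=y\mid y_0]$. We have shown that $\sum_{\mathcal N}p_{i,y}\ge D/2$. Lemma 5, applied to the $H_i$ with zero drift, gives
$$\frac1{4D}\sum_{\mathcal N}p_{i,y}^2\le2\ell.$$
By Cauchy–Schwarz, $|\mathcal N|\ge D^{3/2}/32$.

*Step 2. The accurate states split into $O(S/D)$ classes, on each of which $\bar h_t$ varies by at most $1/10$.*

Let $J$ be the set of real numbers within $2\ell$ of $H_0(y_0)$ for some fine $y_0$. Take a maximal family of fine states whose values $H_0$ are more than $16\ell$ apart. There are only $SD$ pairs $(i,y)$, so by Step 1 this family has at most $32S\ell$ members. Intervals of radius $18\ell$ around their values cover $J$. Hence the length $|J|$ is $O(S/D)$.

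Let $v$ be accurate. By Markov's inequality, with probability at least $1/2$ the state $y_0$ is fine and $|M'|\le\ell$. In that event, the interval of length $1/D$ centered at $\bar h_t(v)+\frac12-U$ lies in $J$. As $U$ varies, these intervals tile the unit interval centered at $\bar h_t(v)$. So $J$ contains at least half of that unit interval.

A maximal family of accurate states whose values $\bar h_t$ are more than 1 apart thus has at most $2|J|$ members. Cutting the interval of radius 1 around each of these values into 20 equal pieces gives the classes.

*Step 3. If $v$ and $v'$ are in the same class, then $\psi_t(v,v')\ge1/25$.*

Average over the small items of both runs, and use the definition of $M'$. Since $\mathbf E|U-U'|=(D^2-1)/(3D^2)\ge1/4$,
$$\psi_t(v,v')\ge\mathbf E|U-U'|-2|\bar h_t(v)-\bar h_t(v')|-f_t(v)-f_t(v')\ge\frac14-\frac15-\frac1{800}\ge\frac1{25}.$$

To finish, let $p_t$ be the probability that $V_{t-1}$ is accurate. The choice of $D$ gives $72\epsilon/\lambda\le\ell/3200$, so by (4) the average of the $p_t$ is at least $1/2$. By Step 2, the two runs start round $t$ in the same class with probability $\Omega(p_t^2D/S)$. Step 3 and (4) now give $D/S=O(\epsilon)$. Therefore $S=\Omega(\lambda^2/\epsilon^3)$, which proves Theorem 4. ∎
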